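# The Price of Lookahead in Universal Discrete Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-alphabet sequence is observed through a known discrete memoryless channel, and each symbol is to be estimated with lookahead $l$. The source is unknown, but we are given a sequential probability assignment that describes the noisy data to within relative entropy $\epsilon$ per symbol. Yan, Jeong, Sagan and Weissman bounded the excess loss over the Bayes filter by $O(\sqrt{l\epsilon})$. We show that, with a different filter, $l$ can be replaced by $\sqrt l$ up to logarithmic factors, provided some output letter is reachable from every input. For squared error and every invertible channel with positive entries, we determine the minimax excess loss up to constant factors. Writing $\eta=\epsilon\sqrt l$, its order is
$$\min\Big\{l\epsilon,\ \ \eta\log^{1/2}\frac1\eta+\eta\log_+^{3/2}\frac1{l\epsilon}\Big\}$$
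when $\eta\le 1/2$, and constant otherwise. This holds for every horizon $n\ge l$.

## I. Introduction

A filter with lookahead $l$ estimates the noise-free symbol $X_t$ from the noisy symbols $Z_1,\dots,Z_{t+l}$. If the source is known, the Bayes filter is optimal. A universal filter has to work instead from a model $Q$ of the noisy data, such as the sequential probability assignment (SPA) of a universal compressor. We ask how much is lost, given the lookahead and the redundancy of the model.

Universal estimation has been studied for prediction [2], causal filtering [3] and non-causal denoising [4]. Verdú and Weissman [5] bounded the cost of mismatch in denoising by the erasure divergence. The work closest to ours is that of Yan, Jeong, Sagan and Weissman [1], who used ordinary relative entropy. By their Theorem III.7, the filter induced by $Q$ has excess loss at most
$$\sqrt2\,C_1(\Pi)\,\Lambda_{\max}\sqrt{\frac{l+1}{n}\,D(P_{Z^{n+l}}\Vert Q_{Z^{n+l}})},\tag{1}$$
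where $C_1(\Pi)$ depends only on the channel. They asked for bounds that let $l$ grow with $n$. We know of no better general bound than (1).

Several earlier ideas enter our proofs. Comparing nearby noise levels is the basis of information–estimation identities [6], including versions with lookahead [7] and for Poisson-sampled discrete channels [8]. Ordentlich [9] added a small amount of noise in order to combine two arbitrary denoisers. In Gaussian empirical Bayes, Jiang and Zhang [10] and Chen and Wu [11] used the analytic structure of mixtures to bound regret by Hellinger distance. No and Weissman [12] reduced minimax causal filtering to a Bayesian problem.

Our main contribution is the exact order of the minimax excess squared error, logarithms included (Theorem III.2). For arbitrary losses, we lower the power of $l$ in (1) from $1/2$ to $1/4$ (Theorem III.1) and show that it cannot be lowered further (Corollary III.3). For the upper bounds, we add noise to the lookahead window, which makes the relevant information terms telescope, and then remove that noise by analytic continuation.

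Section II sets up the problem. Section III states the bounds and outlines their proofs. Section IV applies them to uncertainty sets, Section V discusses the form of the filter and the channel assumption, and Section VI concludes. Complete proofs are in the Appendices.

## II. Problem Setting

### A. Notation and Definitions

- The alphabets $\mathcal A_X$ and $\mathcal A_Z$ have the same finite size, at least two. The channel matrix $\Pi(x,z)$ is invertible, as in [1]. We call $\Pi$, or one of its columns, *positive* if all its entries are positive.
- Throughout, $1\le l\le n$. A *source* $P$ is any law of $X^{n+l}$, and $D(P\Vert Q)$ abbreviates $D(P_{Z^{n+l}}\Vert Q_{Z^{n+l}})$. The *context* at time $t$ is $W_t=(Z^{t-1},Z_{t+1}^{t+l})$.
- A loss $\Lambda$ takes values in $[0,\Lambda_{\max}]$. It either has a finite reconstruction alphabet or is *squared error*, where $\mathcal A_X\subset\mathbb R$ and estimates lie in the convex hull of $\mathcal A_X$. It is *nontrivial* if no single reconstruction is optimal for every $x$. The Bayes response to a vector $v$ is $\hat X_B(v)=\arg\min_{\hat x}\sum_xv(x)\Lambda(x,\hat x)$.
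- Logarithms are natural and $\log_+=\max\{\log,0\}$. For vectors, $\Vert\cdot\Vert$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For random variables, $\Vert\cdot\Vert_p$ is the $L^p$ norm.
- Positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on the channel and the loss.

The excess loss of a filter is
$$\mathrm{Ex}(P,\hat X)=\frac1n\sum_{t=1}^n\mathbb E\Big[\Lambda\big(X_t,\hat X_t(Z^{t+l})\big)-\Lambda\big(X_t,\hat X_B(P_{X_t|Z^{t+l}})\big)\Big].$$

**Definition II.1** (Minimax excess loss).
$$R(n,l,\epsilon)=\sup_Q\ \inf_{\hat X}\ \sup_{P:\,D(P\Vert Q)\le n\epsilon}\mathrm{Ex}(P,\hat X),$$
where an empty supremum is zero. The filter may depend on $Q$ but not on $P$.

In this notation, (1) gives $R\le C\sqrt{l\epsilon}$.

### B. Properties

Let $\mathcal K$ be the convex hull of the rows of $\Pi$. Since the channel is memoryless, $P_{Z_t|W_t}=\Pi^\top P_{X_t|W_t}\in\mathcal K$. A *context estimator* $\hat q$ is a family of maps $W_t\mapsto\hat q_t(W_t)\in\mathcal K$. Its error and its induced filter are
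$$\mathcal E(P,\hat q)=\frac1n\sum_{t=1}^n\mathbb E\Vert P_{Z_t|W_t}-\hat q_t(W_t)\Vert^2,\qquad \hat X_t^{\hat q}=\hat X_B\big(\Pi(\cdot,Z_t)\odot\Pi^{-\top}\hat q_t(W_t)\big),$$
where $\odot$ is the entrywise product. This is the filter of [1] with $\hat q_t$ in place of $Q_{Z_t|W_t}$.

**Lemma II.2** (From context estimators to filters). *For every loss, $\mathrm{Ex}(P,\hat X^{\hat q})\le C(\Pi)\Lambda_{\max}\sqrt{\mathcal E(P,\hat q)}$. For squared error and positive $\Pi$, $\mathrm{Ex}(P,\hat X^{\hat q})\le C\,\mathcal E(P,\hat q)$.*

Now let the source be selected by a finite-valued random variable $\Theta$, and put
$$\mathcal E_\Theta=\frac1n\sum_{t=1}^n\mathbb E\Vert P_{Z_t|W_t,\Theta}-P_{Z_t|W_t}\Vert^2 .$$

**Lemma II.3** (From priors to individual sources). *Let $a>0$ and $b\ge0$. Suppose that $\mathcal E_\Theta\le\frac an I(\Theta;Z^{n+l})+b$ for every joint law of $(\Theta,X^{n+l})$. Then for every SPA $Q$ there is a context estimator with $\mathcal E(P,\hat q)\le\frac anD(P\Vert Q)+b$ for all sources $P$ simultaneously.*

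The first lemma is essentially in [1], and the second follows from the minimax theorem.

## III. Bounding Excess Loss

### A. Estimation with Lookahead

**Theorem III.1** (Excess loss bound for arbitrary losses). *Suppose that $\Pi$ has a positive column. For every SPA $Q$ and every $h\ge1$ there is a context estimator $\hat q$ such that, for all sources and all losses,*
$$\mathrm{Ex}(P,\hat X^{\hat q})\le C(\Pi)\Lambda_{\max}\sqrt{\frac{\min\{l,\,h^{3/2}\sqrt l\}}{n}\,D(P\Vert Q)+e^{-h}} .$$

For $n\ge2$, the choice $h=2\log n$ replaces the factor $l+1$ in (1) by $C\sqrt l\log^{3/2}n$, at an additive cost of $O(1/n)$.

For our main theorem, put $\eta=\epsilon\sqrt l$ and
$$\psi(l,\epsilon)=\begin{cases}\min\Big\{l\epsilon,\ \eta\log^{1/2}\dfrac1\eta+\eta\log_+^{3/2}\dfrac1{l\epsilon}\Big\},&\eta\le1/2,\\[2mm] 1,&\eta>1/2.\end{cases}$$

**Theorem III.2** (Exact order for squared error). *Let $\Pi$ be positive and let the loss be squared error. For all $1\le l\le n$ and all $\epsilon>0$,*
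$$R(n,l,\epsilon)\asymp\psi(l,\epsilon).$$

For small $\epsilon$ and fixed $a\in(0,1)$, the formula contains the following regimes.

| Lookahead | Order of $R$ |
|---|---|
| $l\le\log^3(1/\epsilon)$ | $l\epsilon$ |
| $\log^3(1/\epsilon)\le l\le\epsilon^{-a}$ | $\epsilon\sqrt l\,\log^{3/2}(1/\epsilon)$ |
| $\epsilon^{-1}\le l\le\epsilon^{-2}/4$ | $\epsilon\sqrt l\,\log^{1/2}\big(1/(\epsilon\sqrt l)\big)$ |
| $l\ge\epsilon^{-2}/4$ | $1$ |

The chain-rule argument behind (1) yields $O(l\epsilon)$ for squared error, so it is sharp only for polylogarithmic lookahead. The exponent of the logarithm falls from $3/2$ to $1/2$ near $l=1/\epsilon$, where (1) ceases to be informative.

**Corollary III.3** (Optimal exponents for other losses). *Let $\Pi$ be positive and let $\Lambda$ be nontrivial with a finite reconstruction alphabet, for example Hamming loss. Then:*

1. *$R(n,l,\epsilon)\le C\sqrt{\psi(l,\epsilon)}$.*
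2. *Along any sequence of parameters, $R\to0$ if and only if $\epsilon\sqrt l\to0$.*
3. *If $R\le Cl^a\epsilon^b$ for all $l\le n$ and $\epsilon\le1$, then $b\le1/2$ and $a\ge b/2$.*

### B. Information Theoretic Bounds in the Bayesian Setting

By Lemmas II.2 and II.3, the upper bounds reduce to the following inequalities.

**Theorem III.4** (Mutual information bounds). *Let $\epsilon=\frac1nI(\Theta;Z^{n+l})$, $\eta=\epsilon\sqrt l$ and $\rho=l^{-1/2}\log^5l$. For all $h,k\ge1$:*

*(i) $\mathcal E_\Theta\le(l+1)\epsilon$.*

*(ii) If $\Pi$ has a positive column, then $\mathcal E_\Theta\le C\big(h^{3/2}\eta+e^{-h}\big)$.*

*(iii) If $\Pi$ is positive, then $\mathcal E_\Theta\le C\big((h^{3/2}+k^{1/2})\eta+\rho e^{-h}+e^{-k}\big)$.*

Part (i) is the argument of [1]. For (ii), we overwrite each lookahead symbol with probability of order $s/\sqrt l$. The error then becomes $O(\eta/s)$. After denominators are cleared, the difference of the two posteriors is a polynomial in $s$, and the maximum principle carries the bound to $s=0$. For (iii), we show in addition that the posteriors depend only weakly on $s$, even on the rare event that the noise is atypical.

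### C. Lower Bounds

**Theorem III.5** (Converse). *Let $\Pi$ be positive and $\eta=\epsilon\sqrt l$. There are constants $l_0$ and $C_0$ for which the following hold.*

*(a) For a nontrivial loss, $l\ge l_0$ and $1/l\le\eta\le1/2$, we have $R\ge c\,\eta\log^{1/2}(1/\eta)$.*

*(b) For squared error, $l\ge l_0$, and any integer $1\le d\le(l/16)^{1/3}$ with $l\epsilon\le e^{-C_0d}$, we have $R\ge c\,\eta\,d^{3/2}$.*

*(c) For $\epsilon\le1$, we have $R\ge c\epsilon$ for squared error, and $R\ge c\sqrt\epsilon$ for a nontrivial loss with a finite reconstruction alphabet.*

Part (a) uses a random code with rate slightly above the mutual information. Part (b) perturbs the noise around each codeword by a Chebyshev polynomial that peaks at the decoding threshold.

## IV. Universal Filtering Schemes

*1) Finite uncertainty set.* For $N\ge2$ arbitrary sources, the uniform mixture satisfies $D(P\Vert Q)\le\log N$. On a positive channel, one filter therefore has excess squared error at most $C\psi(l,\frac{\log N}n)$ on all of them. For fixed $N$ and $l=n$, this is $O(\sqrt{\log n/n})$, whereas (1) does not tend to zero.

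*2) Parametric uncertainty set.* Suppose that $D(P\Vert Q)=O(\log n)$ over the class, as for smooth finite-dimensional families [2]. On a positive channel, the excess squared error is then $O(\sqrt l\,\log^{5/2}n/n)$. This vanishes uniformly over $l\le n$.

*3) Growing lookahead.* Suppose that $D(P\Vert Q)\le n\epsilon_n$ with $\epsilon_n\to0$. Bound (1) permits $l_n=o(\epsilon_n^{-1})$. Theorem III.2 and Corollary III.3 permit $l_n=o(\epsilon_n^{-2})$ and show that redundancy alone guarantees nothing beyond this. For positive channels, this answers the question of [1] on growing lookahead.

## V. Implementation and Practical Considerations

Our context estimator can be taken to minimize the convex function
$$\hat q\mapsto\sup_P\Big[\mathcal E(P,\hat q)-\frac anD(P\Vert Q)\Big],$$
with $a$ supplied by Theorem III.4. This program has exponential size, and we do not claim an efficient implementation.

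Some change to the filter of [1] is necessary. Take fair i.i.d. bits and a binary symmetric channel with crossover probability $p\in(0,1/2)$. Let $Q$ consist of independent blocks of length $l$ with law $2^{-l}\big(1+\alpha(-1)^{z_1+\dots+z_l}\big)$, where $0<\alpha<1-2p$. Then $D(P\Vert Q)\le Cn/l$, but $Q_{Z_t|W_t}$ has entries $(1\pm\alpha)/2$ instead of $1/2$. The filter of [1] thus has excess squared error bounded away from zero, while Theorem III.2 gives $O(\sqrt{\log l/l})$.

The positive column in Theorem III.1 cannot simply be dropped. Consider the invertible channel that adds a fair bit modulo 3. Under Hamming loss it has $R(n,l,2/l)\ge c$ for large $l$, as shown in Appendix B.

## VI. Conclusion

We determined the minimax excess squared error of filtering with lookahead, up to constants, on every positive invertible channel. For other losses we found the optimal exponents and the largest admissible lookahead. The exact order under Hamming loss remains open, as does the construction of efficient filters that attain these bounds. Our lower bounds are worst-case, and a fixed stationary source may allow faster convergence.

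## Appendix A: Proofs of the Upper Bounds

We use the following standard facts.

- *Hoeffding* [16]. Let $S_m$ be the partial sums of independent centered variables with ranges $b_j$, and let $B=\sum b_j^2$. Then $\mathbb Ee^{uS_m}\le e^{u^2B/8}$ and $\mathbb P(\max_m|S_m|>u)\le2e^{-2u^2/B}$.
- *Doob and Burkholder* [17]. For $1<p<\infty$, the final value, maximal function and square function of a finite martingale have comparable $L^p$ norms, with constants depending only on $p$.
- *Pinsker.* For probability vectors, $\Vert p-q\Vert^2\le\frac12|p-q|_1^2\le D(p\Vert q)$.

**Proof of Lemma II.2.** Condition on $W_t$ and write $p=P_{Z_t|W_t}$. The probabilities of $\{X_t=x,Z_t=z\}$ form the vector $v_z=\Pi(\cdot,z)\odot\Pi^{-\top}p$. Define $\hat v_z$ in the same way from $\hat q_t$. Responding to $\hat v_z$ instead of $v_z$ costs at most $\Lambda_{\max}|v_z-\hat v_z|_1$ [1, Lemma A.1]. The sum over $z$ is $\Lambda_{\max}|\Pi^{-\top}(p-\hat q_t)|_1$, and Jensen's inequality gives the first claim.

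For squared error, the excess loss is the mean squared difference of the two posterior means. If $\Pi$ is positive, the posterior mean is a Lipschitz function of $p\in\mathcal K$, because its denominator $p(z)$ is bounded below. ∎

**Proof of Lemma II.3.** Context estimators form a compact convex set, on which $J(P,\hat q)=\mathcal E(P,\hat q)-\frac anD(P\Vert Q)$ is continuous and convex. Sources of infinite divergence impose no constraint. Fix finitely many of the others and a prior on them.

The estimator $\hat q_t=P_{Z_t|W_t}$ of the mixture has average error $\mathcal E_\Theta$. The average of $D(P\Vert Q)$ is at least $I(\Theta;Z^{n+l})$. Hence the average of $J$ is at most $b$. Minimum and maximum commute for a continuous convex–linear function on compact convex sets [13], so some $\hat q$ has $J\le b$ for each of the chosen sources. The closed sets $\{\hat q:J(P,\hat q)\le b\}$ thus have the finite intersection property, and compactness finishes the proof. ∎

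### 1. Added noise and extrapolation

We turn to Theorem III.4. Let $V_t$ be the unit vector indexed by $Z_t$, and let
$$g_t=\mathbb E[V_t|W_t,\Theta]-\mathbb E[V_t|W_t],$$
so that $\mathcal E_\Theta=\frac1n\sum_t\mathbb E\Vert g_t\Vert^2$. By Pinsker's inequality and the chain rule,
$$n\mathcal E_\Theta\le\sum_tI(\Theta;Z_t|W_t)\le\sum_tI(\Theta;Z_t^{t+l}|Z^{t-1})\le(l+1)n\epsilon .$$
This proves (i). It also implies (ii) and (iii) if $l<4$ or $h>l$, so assume from now on that $l\ge4$ and $h\le l$.

Let $z_0$ index a positive column. For $0<\delta<1$, let $\omega_j$ be i.i.d. Bernoulli$(\delta)$ variables, independent of everything else. Set $Y_j=z_0$ if $\omega_j=1$ and $Y_j=Z_j$ otherwise. Write $W_t^\delta=(Z^{t-1},Y_{t+1}^{t+l})$.

**Lemma A.1.** $\sum_{t=1}^nI(\Theta;Z_t|W_t^\delta)\le n\epsilon/\delta$.

*Proof.* Put $a_t=I(\Theta;Z^t,Y_{t+1}^{t+l})$. Revealing $\omega_t$ shows that $I(\Theta;Y_t|W_t^\delta)\le(1-\delta)I(\Theta;Z_t|W_t^\delta)$. Therefore
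$$a_{t-1}\le I(\Theta;W_t^\delta,Y_t)\le a_t-\delta\,I(\Theta;Z_t|W_t^\delta).$$
Sum over $t$, and use $a_0\ge0$ and $a_n\le n\epsilon$. ∎

The next lemma uses Carleman's device of an exponential damping factor [14].

**Lemma A.2.** *Let $f$ be a polynomial with values in a complex normed space, and let $r>0$ and $M\ge1$. Suppose that*
$$\Vert f(s)\Vert^2\le e^Mb\quad(|s|\le r),\qquad \Vert f(s)\Vert^2\le e^{Ms/r}\,u/s\quad(0<s\le r).$$
*Then $\Vert f(0)\Vert^2\le70M^2u/r+8e^{-M}b$.*

*Proof.* Let $w_0=1/(2M)$. On the half-disc $|w|\le1$, $\operatorname{Re}w\ge0$, consider
$$F(w)=f\big(r(w_0^2-w^2)/2\big)\,e^{M(w^2-2w)}.$$
The argument of $f$ has modulus at most $r$. On the arc, with $x=\operatorname{Re}w$, we have $\operatorname{Re}(w^2-2w)=2x^2-2x-1\le-1$. Hence $\Vert F\Vert^2\le e^{-M}b$ there. On the diameter $w=iy$,
$$\Vert F\Vert^2\le e^{M(w_0^2+y^2)/2-2My^2}\,\frac{2u}{rw_0^2}\le8e^{1/8}M^2u/r .$$
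Finally, $\Vert f(0)\Vert^2\le e^2\Vert F(w_0)\Vert^2$. The maximum principle gives the claim. ∎

### 2. Two likelihood ratios

Let $\gamma=\frac12\min_x\Pi(x,z_0)$. We realize the channel with i.i.d. Bernoulli$(\gamma)$ variables $U_j$, independent of $(\Theta,X)$. If $U_j=1$, then $Z_j=z_0$. Otherwise $Z_j$ has law $(\Pi(X_j,\cdot)-\gamma\mathbf 1_{z_0})/(1-\gamma)$. In both cases,
$$p_j:=\mathbb P(Z_j=z_0|\Theta,X,U)\ge\gamma.$$
For complex $s$, put $\delta=\gamma s/\sqrt l$ and
$$L_t(s)=\prod_{j=t+1}^{t+l}\Big(1+\delta\Big(\frac{U_j}\gamma-1\Big)\Big),\qquad L_t'(s)=\prod_{j=t+1}^{t+l}\Big(1+\delta\Big(\frac{\mathbf 1\{Z_j=z_0\}}{p_j}-1\Big)\Big).$$

For $0<\delta<1$, both are positive and have mean one. Reweighting by $L_t'$ turns the law of $(\Theta,U,W_t,Z_t)$ into that of $(\Theta,U,W_t^\delta,Z_t)$. Reweighting by $L_t$ raises $\mathbb P(U_j=1)$ to $\gamma+\delta(1-\gamma)$ in the window. It therefore turns the law of $(\Theta,W_t,Z_t)$ into that of $(\Theta,W_t^\delta,Z_t)$.

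Every factor has the form $1+s\xi_j/\sqrt l$ with $|\xi_j|\le1$. The $\xi_j$ are centered and independent, conditionally on $(\Theta,X,U)$ in the case of $L'_t$. For a product $L$ of $m\le2l$ factors of one kind, and $p\ge1$,
$$\Vert L\Vert_p\le e^{Cp|s|^2},\qquad \Vert1/L\Vert_p\le e^{Cps^2}\ \ (0\le s\le1),\qquad \Vert L-1\Vert_8^2\le Ce^{C|s|^2}\frac ml .\tag{2}$$
The first two bounds follow from Hoeffding's inequality, using $|1+w|\le e^{\operatorname{Re}w+|w|^2/2}$ and, for real $w\ge-1/2$, $1+w\ge e^{w-w^2}$. The third is Burkholder's inequality for the martingale of partial products, whose increments have $L^8$ norm at most $e^{C|s|^2}|s|/\sqrt l$.

### 3. Proof of Theorem III.4(ii)

Split $\{1,\dots,n\}$ into at most $2n/l$ intervals, called blocks, of length at most $l$. For a block $\mathcal T$ and $t\in\mathcal T$, let
$$G=\max_{t'\in\mathcal T}\Big|\frac1{\sqrt l}\sum_{j=t'+1}^{t'+l}(U_j-\gamma)\Big|,\qquad \Xi_t=e^{G^2/64}.$$
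Thus $\Xi_t$ is the same variable throughout a block. Hoeffding's maximal inequality gives $\mathbb P(G>u)\le2e^{-u^2/4}$, so $\mathbb E\Xi_t^8\le3$. Define
$$\Omega_t=\big\{\mathbb E[\Xi_t|W_t]\le e^h,\ \ \mathbb E[\Xi_t|W_t,\Theta]\le e^h\big\}.$$
By Markov's inequality, $\mathbb P(\Omega_t^c)\le6e^{-h}$.

Let $|s|\le\sqrt h$. We have $|L_t(s)|\le e^{|s|G+|s|^2}$ and
$$|s|G\le\frac{|s|}{\sqrt h}\cdot\frac{G^2}{64}+16|s|\sqrt h.$$
Jensen's inequality for the power $|s|/\sqrt h\le1$ shows that, on $\Omega_t$,
$$\mathbb E\big[|L_t(s)|\,\big|\,W_t\big]\le e^{18\sqrt h|s|},\qquad \mathbb E\big[|L_t(s)|\,\big|\,W_t,\Theta\big]\le e^{18\sqrt h|s|}.\tag{3}$$

Define the following polynomials in $s$:
$$A_t=\mathbb E[L_t|W_t,\Theta],\qquad B_t=\mathbb E[L_t|W_t],\qquad \Phi_t=B_t\,\mathbb E[L_tV_t|W_t,\Theta]-A_t\,\mathbb E[L_tV_t|W_t].$$
Then $\Phi_t(0)=g_t$. For $0<s\le\sqrt h$, Bayes' rule gives $\Phi_t(s)=A_tB_t\,g_t^s$, where $g_t^s$ is the analogue of $g_t$ under the reweighted law. Pinsker's inequality and Lemma A.1 give
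$$\frac1n\sum_t\mathbb E\big[A_t\Vert g_t^s\Vert^2\big]\le\frac\epsilon\delta=\frac{\eta}{\gamma s}.\tag{4}$$

Regard $f(s)=(\mathbf 1_{\Omega_t}\Phi_t(s))_{t\le n}$ as a polynomial with values in the space whose squared norm is $\frac1n\sum_t\mathbb E\Vert\cdot\Vert^2$. By (3), $\Vert f(s)\Vert^2\le4e^{72h}$ for $|s|\le\sqrt h$. By (3) and (4),
$$\Vert f(s)\Vert^2\le e^{54\sqrt h\,s}\,\frac{\eta}{\gamma s}\qquad(0<s\le\sqrt h).\tag{5}$$
Lemma A.2 with $r=\sqrt h$ and $M=72h$ yields $\Vert f(0)\Vert^2\le C(h^{3/2}\eta+e^{-h})$. Since $\Vert g_t\Vert^2\le2$, the events $\Omega_t^c$ contribute at most $12e^{-h}$ to $\mathcal E_\Theta$. ∎

### 4. Proof of Theorem III.4(iii)

Now $\Pi$ is positive. Let each of $\mathcal S_t$ and $\mathcal S_t'$ stand for either $W_t$ or $(W_t,\Theta)$, with the same choices for all $t$. For complex $\Gamma$, write $\operatorname{Cov}(\Gamma,V|\cdot)=\mathbb E[\Gamma V|\cdot]-\mathbb E[\Gamma|\cdot]\,\mathbb E[V|\cdot]$.

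**Lemma A.3.** *Let $\Xi\ge0$ and $\Gamma$ be functions of $U$, and let $\mathcal T$ be a set of at most $l$ times. Then*
$$\sum_{t\in\mathcal T}\mathbb E\big\Vert\mathbb E[\Xi|\mathcal S_t]\operatorname{Cov}(\Gamma,V_t|\mathcal S_t')\big\Vert^2\le C\sqrt l\,(\log l)^{5/2}\,\Vert\Xi\Vert_8^2\,\Vert\Gamma\Vert_8^2 .$$

*Proof.* Normalize so that $\Vert\Xi\Vert_8=\Vert\Gamma\Vert_8=1$. Let $F_t^\delta$ be the vector inside the norm, with $W_t$ replaced by $W_t^\delta$ in both conditionings. We first show that
$$\sum_t\mathbb E\Vert F_t^\delta\Vert^2\le C/\delta.\tag{6}$$

The fields $\mathcal G_t=\sigma(\omega^t,Z^{t-1},Y^{t+l})$ and $\mathcal F_t=\sigma(\omega^t,Z^t,Y^{t+l})$ satisfy $\mathcal G_t\subset\mathcal F_t\subset\mathcal G_{t+1}$. Put
$$a_t=\mathbb E[\Xi|\mathcal G_t],\qquad \Delta_t=\mathbb E[\Gamma|\mathcal F_t]-\mathbb E[\Gamma|\mathcal G_t].$$
Here $\Theta$ is adjoined to the fields in $a_t$ if it belongs to $\mathcal S_t$, and to those in $\Delta_t$ if it belongs to $\mathcal S'_t$.

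The coins $\omega^t$ are independent of $(\Theta,U,W_t^\delta,Z_t)$. So on $\{\omega_t=1\}$, we may replace $\mathcal G_t$ and $\mathcal F_t$ in these definitions by $W_t^\delta$ and $(W_t^\delta,Z_t)$. The covariance in $F_t^\delta$ is then a conditional average of $\Delta_tV_t$. Its norm is at most the maximum of $|\Delta_t|$ over the values of $Z_t$. Each such value has probability at least $\min_{x,z}\Pi(x,z)$ given $(W_t^\delta,\Theta)$. Hence
$$\delta\,\mathbb E\Vert F_t^\delta\Vert^2\le C\,\mathbb E\big[\omega_t\,a_t^2|\Delta_t|^2\big].$$
By the inequalities of Cauchy–Schwarz, Doob and Burkholder,
$$\sum_t\mathbb E\big[a_t^2|\Delta_t|^2\big]\le\big\Vert\max_ta_t\big\Vert_4^2\ \Big\Vert\Big(\sum_t|\Delta_t|^2\Big)^{1/2}\Big\Vert_4^2\le C .$$
This proves (6).

To remove the added noise, consider the polynomial
$$\Psi_t(s)=\mathbb E[L_t'\Xi|\mathcal S_t]\,\Big(\mathbb E[L_t'\Gamma V_t|\mathcal S_t']\,\mathbb E[L_t'|\mathcal S_t']-\mathbb E[L_t'\Gamma|\mathcal S_t']\,\mathbb E[L_t'V_t|\mathcal S_t']\Big).$$
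Its value at $0$ is the vector in the lemma. By (2) and Hölder's inequality, $\Psi_t(s)$ has $L^3$ norm at most $C$ for $|s|\le1$.

Let $0<s\le r:=(\log l)^{-1/2}$. By Bayes' rule, $\Psi_t(s)$ is the function defining $F_t^\delta$, evaluated at $(W_t,\Theta)$ and multiplied by $\mathbb E[L_t'|\mathcal S_t]\,\mathbb E[L_t'|\mathcal S_t']^2$. Apply (2) and Markov's inequality with $p=3\log l$. Both of these conditional means are then at most $C$ outside an event of probability $2l^{-3}$.

By the $L^3$ bound, that event contributes at most $C/l$ to $\mathbb E\Vert\Psi_t(s)\Vert^2$. Outside it, we keep one conditional mean, for the finer of the two conditionings, as a change of measure, and bound the others by $C$. With (6) this gives
$$\sum_{t\in\mathcal T}\mathbb E\Vert\Psi_t(s)\Vert^2\le C\sum_{t\in\mathcal T}\mathbb E\Vert F_t^\delta\Vert^2+C\le C\sqrt l/s .$$
Now apply Lemma A.2 with this $r$, $M=\log l$ and $b=Cl$. ∎

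Lemma A.3 concerns a single variable $\Gamma$, whereas $L_t$ moves with $t$. A dyadic decomposition handles this.

**Lemma A.4.** *For every complex $s$,*
$$\frac1n\sum_{t=1}^n\mathbb E\big\Vert\mathbb E[\Xi_t|\mathcal S_t]\operatorname{Cov}(L_t(s),V_t|\mathcal S_t')\big\Vert^2\le Ce^{C|s|^2}\rho .$$

*Proof.* Fix a block $\mathcal T$ with first element $\tau$. Let $\bar L_t$ be the product defining $L_t$, extended over $t<j\le\max\mathcal T+l$. The extra factors have mean one and are independent of $(\Theta,U^{t+l},Z^{t+l})$. They therefore do not change the covariance.

With $t_i=\tau+2^i\lfloor(t-\tau)/2^i\rfloor$ and $J=\lceil\log_2l\rceil$,
$$\bar L_t=\bar L_\tau+\sum_{i=0}^{J-1}\big(\bar L_{t_i}-\bar L_{t_{i+1}}\big).$$
The $i$th difference is a fixed function of $U$ on each of at most $2l/2^i$ groups of times. By (2) and independence, its squared $L^8$ norm is at most $Ce^{C|s|^2}2^i/l$.

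Apply Lemma A.3 to each group, and also to $\bar L_\tau$. Each of the $J+1$ terms contributes at most $Ce^{C|s|^2}\sqrt l\,(\log l)^{5/2}$ to the sum over $\mathcal T$. The triangle inequality costs a factor $(J+1)^2$, and there are at most $2n/l$ blocks. ∎

We can now prove (iii). Write $\tilde\kappa_t=\operatorname{Cov}(L_t,V_t|W_t,\Theta)$ and $\kappa_t=\operatorname{Cov}(L_t,V_t|W_t)$. Expanding the definition of $\Phi_t$ gives
$$\Phi_t=A_tB_t\,g_t+B_t\tilde\kappa_t-A_t\kappa_t .\tag{7}$$

*Contribution of $\Omega_t$.* Since $\Xi_t\ge1$, equations (3) and (7) and Lemma A.4 give
$$\Vert f(s)\Vert^2\le e^{Ch}\big(\Vert f(0)\Vert^2+\rho\big)\qquad(|s|\le\sqrt h).$$
Use this and (5) in Lemma A.2, with $r=\sqrt h$ and $M$ a large constant multiple of $h$. We obtain
$$\Vert f(0)\Vert^2\le Ch^{3/2}\eta+e^{-h}\big(\Vert f(0)\Vert^2+\rho\big).$$
As $e^{-h}<1/2$, it follows that $\Vert f(0)\Vert^2\le C(h^{3/2}\eta+\rho e^{-h})$.

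*Contribution of $\Omega_t^c$.* Take $s=k^{-1/2}$. By Jensen's inequality and (2), both $\mathbb EA_t^{-k}$ and $\mathbb EB_t^{-k}$ are at most $e^{Ck}$. Hence $A_t,B_t\ge c$ outside an event of probability $2e^{-k}$. When $A_t,B_t\ge c$, equation (7) gives
$$\Vert g_t\Vert^2=\Big\Vert g_t^s-\frac{\tilde\kappa_t}{A_t}+\frac{\kappa_t}{B_t}\Big\Vert^2\le C\big(A_t\Vert g_t^s\Vert^2+\Vert\tilde\kappa_t\Vert^2+\Vert\kappa_t\Vert^2\big).$$
Moreover,
$$\mathbf 1_{\Omega_t^c}\le e^{-2h}\big(\mathbb E[\Xi_t|W_t]^2+\mathbb E[\Xi_t|W_t,\Theta]^2\big).$$
By (4) and Lemma A.4,
$$\frac1n\sum_t\mathbb E\big[\mathbf 1_{\Omega_t^c}\Vert g_t\Vert^2\big]\le C\big(k^{1/2}\eta+\rho e^{-2h}+e^{-k}\big).$$
Adding the two contributions proves (iii). ∎

**Proof of Theorem III.1.** Take whichever of Theorem III.4(i) and (ii) has the smaller coefficient of $\epsilon$. Apply Lemma II.3 and then Lemma II.2. ∎

**Proof of the upper bounds in Theorem III.2 and Corollary III.3.** The loss is bounded, so we may assume $\eta\le1/2$. By Lemma II.2, it suffices to find $\hat q$ with $\mathcal E(P,\hat q)\le C\psi(l,\epsilon)$ whenever $D(P\Vert Q)\le n\epsilon$.

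Theorem III.4(i) and Lemma II.3 give the bound $2l\epsilon$, which settles $l<4$. For $l\ge4$, also use part (iii) with
$$k=\max\{1,\log(1/\eta)\},\qquad h=\max\{1,\log(\rho/\eta)\}.$$
This gives the bound $C(h^{3/2}+k^{1/2})\eta$.

If $h>1$, then $\eta<\rho\le Cl^{-1/4}$, so $\log l\le Ck$. In that case $h=\log\frac1{l\epsilon}+5\log\log l$. Hence in all cases
$$h^{3/2}\le C\Big(\log_+^{3/2}\frac1{l\epsilon}+k^{1/2}\Big).$$
Since $k\le2\log(1/\eta)$, the better of the two estimators has error at most $C\psi(l,\epsilon)$. ∎

## Appendix B: Proofs of the Lower Bounds

Let $\overline{\mathcal N}$ be the standard Gaussian tail function. We use three more standard facts.

- *Berry–Esseen* [18]. Consider a sum of $l$ independent, uniformly bounded variables whose variances are bounded below. Its distribution function is within $C/\sqrt l$ of that of the Gaussian with the same mean and variance.
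- *Cramér* [18]. For a standardized sum $S$ of $l$ bounded, nonconstant i.i.d. variables, $\mathbb P(S>u)/\overline{\mathcal N}(u)\to1$ uniformly over $0\le u\le l^{1/7}$.
- *Bounded differences* [16]. If changing any one of $K$ independent arguments changes a function by at most $b$, then it exceeds its mean by $u$ with probability at most $e^{-2u^2/(Kb^2)}$.

Consider a finite family of sources on $\mathcal A_X^m$, selected by a random $\Theta$. Its *gap* is the per-symbol Bayes risk given $Z^m$, minus the per-symbol Bayes risk given $(Z^m,\Theta)$.

**Lemma B.1.** *Let $m\le l$. If all output laws of the family satisfy $D(P_\theta\Vert Q_0)\le m\epsilon$ for one law $Q_0$, then $R(n,l,\epsilon)$ is at least half the gap.*

*Proof.* Concatenate $\lfloor n/m\rfloor$ independent blocks, each with its own independent $\Theta$, and fix the remaining inputs. Let $Q$ be the product of copies of $Q_0$ and the true law of the remaining outputs. Every resulting source has $D(P\Vert Q)\le n\epsilon$.

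The Bayes filter for the source sees the whole current block. A filter that does not know the source learns nothing about this block from the others. So its average excess loss on each block is at least the gap. The blocks cover at least $n/2$ positions, and the excess loss elsewhere is nonnegative. ∎

### 1. Proof of Theorem III.5(a)

Let $q$ be the output law under a uniform input, and let
$$\imath(x^l,z^l)=\sum_i\log\frac{\Pi(x_i,z_i)}{q(z_i)}.$$
Under a uniform input, each summand has mean $I_0>0$ and variance $\sigma^2>0$. Indeed, since $\Pi$ is positive, zero variance would make all its rows equal.

For $1\le u\le2\sqrt{\log l}$, let $\Theta$ be a list of $K=\lceil\exp(lI_0+u\sigma\sqrt l)\rceil$ independent uniform codewords. Let $X^l$ be a uniformly chosen entry of the list, and put $v=\imath(X^l,Z^l)-\log K$. Call a quantity *negligible* if it decays faster than every power of $l$.

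*Divergence.* For an independent uniform codeword, $e^{\imath(\cdot,z^l)}$ has mean one. Jensen's inequality gives the resolvability bound (cf. [15])
$$\mathbb ED(P_\Theta\Vert q^l)\le\mathbb E\log(1+e^v)\le\mathbb Ev_++\mathbb P(v>-l^{1/4})+e^{-l^{1/4}}.\tag{8}$$
By Cramér's theorem, $\mathbb P(v>\pm l^{1/4})\asymp\overline{\mathcal N}(u)$. We bound $\mathbb Ev_+$ by integrating the tail. For this we use $\int_u^\infty\overline{\mathcal N}\le\overline{\mathcal N}(u)/u$, and Hoeffding's inequality beyond $l^{1/7}$ standard deviations. The right side of (8) is thus at most $C'\sqrt l\,\overline{\mathcal N}(u)/u$ for a constant $C'$.

Since $R$ is monotone in $\epsilon$, we may assume that $\eta$ is below a small constant. As $\eta\ge1/l$, we can choose $u$ in the allowed range with $2C'\overline{\mathcal N}(u)/u=\eta$. Then
$$\mathbb ED(P_\Theta\Vert q^l)\le l\epsilon/2,\qquad \overline{\mathcal N}(u)\asymp\eta\log^{1/2}(1/\eta).$$

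*Gap.* Averaged over $\Theta$, the input is i.i.d. uniform. The Bayes rule without $\Theta$ is therefore a symbol-by-symbol rule $\hat x_0$. Since $\Pi$ is positive and the loss is nontrivial,
$$\Delta:=\mathbb E\big[\Lambda(X_1,\hat x_0(Z_1))-\min_{\hat x}\Lambda(X_1,\hat x)\big]>0 .$$

Given $\Theta$, test each entry of the list for $\imath>\log K+l^{1/4}$. If exactly one passes, use its optimal reconstruction. Otherwise use $\hat x_0$. By Markov's inequality, some wrong entry passes with probability at most $e^{-l^{1/4}}$. The true entry passes with probability at least $c\,\overline{\mathcal N}(u)$. By Hoeffding's inequality, identifying it saves at least $\Delta/2$ per symbol, outside a negligible event. The gap is therefore at least $c\,\overline{\mathcal N}(u)$.

*Removing bad lists.* Changing one codeword moves $P_\Theta$ by at most $1/K$ in total variation. This changes its entropy, and its cross-entropy with $q^l$, by at most $C(l+\log K)/K\le Cl/K$. By bounded differences,
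$$\mathbb P\big(D(P_\Theta\Vert q^l)>l\epsilon\big)\le e^{-cK\epsilon^2},$$
which is negligible. Conditioning $\Theta$ to avoid this event changes both Bayes risks negligibly. Lemma B.1 completes the proof. ∎

*The ternary channel of Section V.* Here $e^{\imath(X^l,Z^l)}=(3/2)^l$ always. Take $K=\lfloor(3/2)^l/4\rfloor$. For large $l$, the first inequality in (8) gives $\mathbb ED\le\log6<2$. A wrong entry is compatible with $Z^l$ with probability at most $1/4$. The Hamming risk is thus at most $1/4$ with $\Theta$, and it is $1/2$ without $\Theta$. Removing bad lists as above gives $R(n,l,2/l)\ge c$.

### 2. Proof of Theorem III.5(b)

*Step 1: a segment of output laws.* For $p\in\mathcal K$, let $\mu(p)$ be the one-letter posterior mean of $X$ given $Z=z_0$, when $Z$ has law $p$. The law $q$ is interior to $\mathcal K$. Exponentially tilting the uniform input changes $\mu$ at rate $\operatorname{Var}(X|Z=z_0)>0$, so $\mu$ has a nonzero derivative at $q$.

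The vectors $\mathbf 1_z-q$ span the zero-sum vectors. Hence the derivative is nonzero along $\mathbf 1_{z_1}-q$ for some $z_1$. Put
$$\zeta=\alpha\Big(\frac{\mathbf 1_{z_1}}{q(z_1)}-1\Big),\qquad q_y=q\odot(1+y\zeta).$$
For a small constant $\alpha>0$ and all $y,y'\in[-1,1]$,
$$0<|\zeta|\le\tfrac14,\qquad q_y\in\mathcal K,\qquad|\mu(q_y)-\mu(q_{y'})|\ge c|y-y'|.\tag{9}$$

Let $\mathcal C$ be the cone generated by the functions $\prod_{i\le l}(1+y_i\zeta(z_i))$ with $y\in[-1,1]^l$. If a density with respect to $q^l$ lies in $\mathcal C$, then it describes the output of some source. Moreover, the conditional law of any output symbol given the others has the form $q_y$ with $|y|\le1$. Because $\zeta$ takes only two values, every power in $[0,1]$ of a generator also lies in $\mathcal C$.

*Step 2: a polynomial.* With $\mathsf U_{d-1}$ the Chebyshev polynomial of the second kind, let
$$T(x)=\frac{x\,\mathsf U_{d-1}(\sqrt x)^2}{d^2}=x\prod_{j=1}^{d-1}\frac{x-\cos^2(j\pi/d)}{\sin^2(j\pi/d)}=\sum_{a=1}^dT_ax^a .$$
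The leading coefficient is $4^{d-1}/d^2$ and the roots lie in $[0,1]$, so $\sum_a|T_a|\le8^d$. The identity $\mathsf U_{d-1}(\cos\vartheta)=\sin d\vartheta/\sin\vartheta$ gives
$$0\le T(x)\le\min\Big\{1,\frac{x}{d^2(1-x)}\Big\}\qquad(0\le x<1).$$
For $x\ge1$, Bernoulli's inequality and $\sum_j\sin^{-2}(j\pi/d)=(d^2-1)/3$ give $1\le T(x)\le x^{d^2}$.

Set $\lambda=(ld)^{-1/2}$ and $\beta=d^2\lambda=\sqrt{d^3/l}\le1/4$. Then
$$0\le T(e^{-\lambda v})\le\min\Big\{1,\frac1{\beta v}\Big\}\quad(v>0),\qquad 1\le T(e^{-\lambda v})\le e^{-v/4}\quad(v\le0).\tag{10}$$

*Step 3: a random code.* Let $y$ be uniform on $\{\pm1\}^l$, and let $z\sim q^l$ be independent of it. Let $\tilde{\mathbb P}$ be this joint law reweighted by $\prod_i(1+y_i\zeta(z_i))$. Its $z$-marginal is still $q^l$. Put
$$I_1=\tilde{\mathbb E}\log(1+y_1\zeta(z_1))>0,\qquad K=\lfloor e^{lI_1}\rfloor,\qquad v=\sum_i\log(1+y_i\zeta(z_i))-\log K .$$
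For every function $F$ we have $K\,\mathbb E[e^vF(v)|z]=\tilde{\mathbb E}[F(v)|z]$.

Call $z$ *typical* if $|\tilde{\mathbb E}[v|z]|\le C\sqrt l$. By Chebyshev's inequality, we can choose $C$ so that typical sequences have probability at least $1/2$. Under $\tilde{\mathbb P}$ and given $z$, the summands of $v$ are independent and bounded, with variances bounded below. By Berry–Esseen, there is a constant $b_0$ such that, for large $l$,
$$\tilde{\mathbb P}(x\le v\le x+1)\le\frac C{\sqrt l}\ \ \text{for all }x,\qquad \tilde{\mathbb P}(-b_0\le v\le0\,|\,z)\ge\frac1{\sqrt l}\ \ \text{for typical }z.\tag{11}$$

For $a\le d$ we have $a\lambda\le\sqrt{d/l}\le1$. Hoeffding's inequality gives $\tilde{\mathbb E}e^{-a\lambda v}\le e^{Cd}$, both unconditionally and given any typical $z$. With this $C$, let $\tau_0=8^{-d}e^{-Cd}$ and define
$$f(v)=e^vT(e^{-\lambda v}),\qquad \bar f(v)=e^v\Big(1+\tau_0\sum_a|T_a|e^{-a\lambda v}\Big).$$
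Then $K\,\mathbb E\bar f(v)\le2$, again both unconditionally and given any typical $z$. Also $\bar f(v)\le2$ for $v\le0$.

Draw $K$ independent copies of $y$, with associated functions $v_1(z),\dots,v_K(z)$. Draw independent fair signs $\sigma_1,\dots,\sigma_K$. Define
$$H=1+\sum_j\bar f(v_j),\qquad S=\sum_j\sigma_jf(v_j),\qquad\phi=S/H.$$
Let $z'$ be obtained from $z\sim q^l$ by resampling one uniformly chosen coordinate from $q$. Writing $\mathbb E_q$ for the average over $(z,z')$, put
$$\Sigma=\mathbb E_qH,\qquad\mathcal V=\mathbb E_q[S^2/H],\qquad\mathcal D(\phi)=\mathbb E_q\big(\phi(z)-\phi(z')\big)^2 .$$

*Step 4: two estimates.* Average over the signs and use $H\ge1+e^{v_j}$. By (10) and (11),
$$\mathbb E\mathcal V\le\tilde{\mathbb E}\Big[T(e^{-\lambda v})^2\frac{e^v}{1+e^v}\Big]\le\frac C{\beta\sqrt l}=Cd^{-3/2}.\tag{12}$$
We claim also that
$$\mathbb E\mathcal D(\phi)\ge c/\sqrt l .\tag{13}$$

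Averaging over the signs gives $\mathbb E\mathcal D(\phi)=K\,\mathbb E\mathcal D(\phi_1)$, where $\phi_1=f(v_1)/H$. Run $J$ resampling steps $z^{(0)},\dots,z^{(J)}$, starting from $q^l$. By stationarity and the triangle inequality,
$$J^2\,\mathbb E\mathcal D(\phi_1)\ge\mathbb E\big(\phi_1(z^{(0)})-\phi_1(z^{(J)})\big)^2 .$$
Since $\zeta$ takes both signs, there is $b_1>0$ such that each of $\log(1\pm\zeta)$ is at most $-b_1$ at some letter. Fix a constant $J$ with $e^{-3b_1J/4}\le e^{-b_0}/14$. Consider three events.

1. The sequence $z^{(0)}$ is typical and $-b_0\le v_1(z^{(0)})\le0$. On this event the density of $\tilde{\mathbb P}$ is at most $K$. By (11), its probability is at least $1/(2K\sqrt l)$.
2. We have $\sum_{j\ge2}\bar f(v_j(z^{(0)}))\le4$. Given the first event, this has probability at least $1/2$, by Markov's inequality.
3. Each of the $J$ steps lowers $v_1$ by at least $b_1$. Given the first event and for large $l$, the sum $v_1+\log K$ stays above $lI_1/2$. Each summand is at most one, so at least $lI_1/2$ summands are positive. A step selects one of them and makes it at most $-b_1$ with probability at least $c$. Given the first two events, the third therefore has probability at least $c^J$.

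On the intersection, $H(z^{(0)})\le7$. By (10),
$$\phi_1(z^{(0)})\ge e^{-b_0}/7,\qquad \phi_1(z^{(J)})\le e^{-3b_1J/4}\le e^{-b_0}/14 .$$
This proves (13).

Recall that $\mathbb E\Sigma\le3$ and $\beta d^{-3/2}=l^{-1/2}$. By (12) and (13), we can fix a code and signs for which
$$\mathcal D(\phi)\ge c\beta\,\big(\mathcal V+d^{-3/2}\Sigma\big).\tag{14}$$

*Step 5: two sources.* Define $\tau>0$ by
$$\tau^2=\frac{l\epsilon\,\Sigma}{\mathcal V+d^{-3/2}\Sigma}\le l\epsilon\,d^{3/2}.$$
If $C_0$ is large, the hypothesis $l\epsilon\le e^{-C_0d}$ gives $\tau\le\tau_0/2$. Comparing coefficients in $f$ and $\bar f$ then shows that $H\pm\tau S\in\mathcal C$ and $\tau|S|\le H/2$. Hence
$$P_\pm=q^l\,(H\pm\tau S)/\Sigma$$
are output laws of sources. With $Q_0=q^lH/\Sigma$, bounding relative entropy by $\chi^2$ divergence gives
$$D(P_\pm\Vert Q_0)\le\tau^2\mathcal V/\Sigma\le l\epsilon .$$

Let $\Theta$ be a fair sign, and let $m_i^\pm(z)$ be the two posterior means of $X_i$. Since $P_\pm\ge q^l/(2\Sigma)$, the gap equals
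$$\frac1l\sum_i\sum_z\frac{P_+P_-}{2(P_++P_-)}\,(m_i^+-m_i^-)^2\ \ge\ \frac1{8\Sigma l}\sum_i\mathbb E_q(m_i^+-m_i^-)^2 .$$

Fix $i$ and all coordinates of $z$ other than $z_i$. Let $q_{y_\pm}$ be the two conditional laws of $Z_i$. By (9), $|m_i^+-m_i^-|\ge c|y_+-y_-|$ when $z_i=z_0$, and this letter has fixed positive probability under $q$.

As $z_i$ varies, $\log(P_+/P_-)$ varies by at most $|y_+-y_-|$, because $|\zeta|\le1/4$. On the other hand, $\log(P_+/P_-)=2\operatorname{artanh}(\tau\phi)$. So $\tau\phi$ also varies by at most $|y_+-y_-|$. By (14), the gap is therefore at least
$$c\,\tau^2\mathcal D(\phi)/\Sigma\ \ge\ c\,\beta l\epsilon\ =\ c\,\eta\,d^{3/2}.$$
Lemma B.1 completes the proof. ∎

### 3. Remaining proofs

**Proof of Theorem III.5(c).** Use Lemma B.1 with $m=1$. For squared error, the laws $q_{\pm\sqrt\epsilon}$ have divergence at most $\epsilon$ from $q$. By (9), their gap is at least $c\epsilon$.

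For a finite reconstruction alphabet, the one-letter Bayes risk $r$ is a concave, piecewise linear function of the input law. It is not affine, since its value at the uniform law exceeds its average at the vertices by $\Delta>0$. It therefore has a kink at an interior point $a$. For some zero-sum vector $w$ and all small $s>0$,
$$r(a)-\tfrac12\big(r(a+sw)+r(a-sw)\big)\ge cs .$$
The output laws of $a\pm sw$ have divergence $O(s^2)$ from that of $a$. Take $s$ to be a small multiple of $\sqrt\epsilon$. ∎

**Proof of the lower bound in Theorem III.2.** By monotonicity in $\epsilon$, it suffices to treat $\eta\le1/2$. Theorem III.5(c) handles bounded $l$, so let $l$ be large. Put $k=\log\frac1\eta$ and $k_1=\log_+\frac1{l\epsilon}$.

If $\eta\ge1/l$, part (a) gives $R\ge c\eta k^{1/2}$. If $k_1\ge C_0$, part (b) with $d=\lfloor\min\{k_1/C_0,(l/16)^{1/3}\}\rfloor$ gives
$$R\ge c\min\{l\epsilon,\ \eta k_1^{3/2}\}.$$
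When both conditions hold, the two bounds together give $R\ge c\psi$.

If $\eta<1/l$, then $k_1=k-\frac12\log l\ge k/2\ge C_0$, and the second bound suffices. If $k_1<C_0$, then $\eta\ge1/l$ and $k_1^{3/2}\le Ck^{1/2}$, so the first bound suffices. ∎

**Proof of Corollary III.3.** Item 1 was proved in Appendix A. It shows that $R\to0$ when $\eta\to0$. If $\eta$ is bounded below, then so is $R$, by monotonicity and Theorem III.5: use part (a) for large $l$ and part (c) for bounded $l$. This proves item 2.

For item 3, part (c) with $l=1$ forces $b\le1/2$. Item 2 with $\epsilon=l^{-1/2}$ forces $a\ge b/2$. ∎
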